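# A SHORT CONVERGENCE PROOF FOR HIGH-ORDER TENSOR RECOVERY WITH A TENSOR $U_1$ NORM

Claude

*Autonomous unpublished manuscript*

## 1 RELATED WORKS

The main convergence result of Anonymous (n.d.), hereafter *the source*, is its Theorem 1 on a proximal multiplier method for tensor completion. Parts (i)–(iv) control the iterates, and part (v) says that every limit point is a KKT point. The supplementary material gives a proof without repeating the statement. We therefore take the statement and the algorithm (APMM) from Zheng et al. (2024), where the same hypotheses and conclusions appear for a tensor nuclear norm.

**The theorem cannot be proved in full, because part (v) is false.** We give a short proof of (i)–(iv) under the original hypotheses, with stronger conclusions. We then prove (v) under a condition that the source uses implicitly, and disprove it without that condition. The source's recovery bound (Theorem 2) also needs a correction, which Section 5 supplies.

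The only earlier argument for (i)–(iv) that we know is the source's. It follows a pattern also found in Gu et al. (2017): track the augmented Lagrangian as the multiplier and penalty change, bound it from below, and telescope. We keep three elementary ingredients from the source: the proof of (i), descent within one sweep, and the tail sum in (iv). The tracking, the lower bound and the telescoping are not needed. Boundedness follows from the update of the unobserved entries alone, after which one inequality bounds each step.

That inequality is a form of the standard fact that a proximal step on a Lipschitz function is short. Chan et al. (2017) similarly obtain convergence of ADMM from summable steps under growing penalties, without claiming optimality. Lin et al. (2010, Theorem 3) showed that rapidly growing penalties can make an augmented Lagrangian method miss the optimum of robust PCA. They note that this does not transfer to matrix completion, where the multipliers may be unbounded. Our counterexamples exhibit the same stalling for APMM with bounded multipliers. For a related tensor model, Wang et al. (2026) also use extra residual assumptions to reach a KKT conclusion.

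## 2 APMM (ALGORITHM 1)

Tensors lie in $\mathbb R^{I_1\times\cdots\times I_h}$, and $\|\cdot\|$ is the Frobenius norm, also on tuples. The projection $\Psi_{\mathbb I}$ keeps the observed entries of $\mathcal M$. Let $f(\mathcal Z)=\|\mathcal U(\mathcal Z)\|_1$ be the tensor $U_1$ norm, where $\mathcal U$ applies fixed orthogonal matrices along modes $1,\dots,s$.

Collect the unknown blocks in $V=(\mathcal Z,U_{s+1},\dots,U_h,\mathcal E)$, subject to $U_k^TU_k=I$ and $\Psi_{\mathbb I}(\mathcal E)=0$. Put $\mathcal X=\mathcal Z\times_{s+1}U_{s+1}^T\cdots\times_hU_h^T$. The problem is

$$\min_V f(\mathcal Z)\quad\text{s.t.}\quad \mathcal D(V):=\Psi_{\mathbb I}(\mathcal M)-\mathcal X-\mathcal E=0. \tag{1}$$

---

**Algorithm 1:** APMM

**Input:** $V^0$, $\mathcal Y^0$, and positive sequences $\mu_t,\eta_t$ with $\mu_t$ nondecreasing.

**for** $t=0,1,2,\dots$ **do**

1. Set $L_t(V)=f(\mathcal Z)+\langle\mathcal Y^t,\mathcal D(V)\rangle+\frac{\mu_t}2\|\mathcal D(V)\|^2$.
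2. In the order $\mathcal Z,U_{s+1},\dots,U_h,\mathcal E$, replace each block $V_j$ by a minimizer of $L_t+\frac{\eta_t}2\|V_j-V_j^t\|^2$ over its constraint set, with the other blocks at their latest values. Call the result $V^{t+1}$.
3. Set $\mathcal Y^{t+1}=\mathcal Y^t+\mu_t\mathcal D(V^{t+1})$.

---

This includes the geometric parameter updates of Zheng et al. (2024). We write $\mathcal D^t=\mathcal D(V^t)$ and $\Delta_t=\|V^{t+1}-V^t\|$.

## 3 THE PROOF OF THEOREM 1

Let $\ell(V,\mathcal Y)=\langle\mathcal Y,\mathcal D(V)\rangle$. For the three kinds of block, let $\mathbb N_j(V_j)$ denote, respectively,

$$\partial f(\mathcal Z),\qquad \{U_kS: S=S^T\},\qquad \{\mathcal W:\Psi_{\mathbb I^c}(\mathcal W)=0\}.$$

The last two are the normal spaces of the constraint sets, and all three maps have closed graphs. For $V$ satisfying the block constraints, the KKT system (6) of the source reads

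$$\mathcal D(V)=0,\qquad -\nabla_j\ell(V,\mathcal Y)\in\mathbb N_j(V_j)\quad\text{for every block }j. \tag{2}$$

**Theorem 1.** *Suppose that $\{\mathcal Y^t\}$ is bounded and*

$$\sum_t\frac{\mu_{t+1}}{\mu_t^2}<\infty,\qquad \lim_{n\to\infty}\mu_n\sum_{t\ge n}\eta_t^{-1/2}=0. \tag{3}$$

*Then the following hold.*

*(i) $\mathcal D^t\to0$.*

*(ii) $\{V^t\}$ and $\{\mathcal X^t\}$ are bounded.*

*(iii) $\sum_t\eta_t\Delta_t^2<\infty$, so $\Delta_t^2=O(1/\eta_t)$. In fact, $\sqrt{\eta_t}\,\Delta_t=O(1/\mu_{t-1})$.*

*(iv) $\|\mathcal Y^{t+1}-\mathcal Y^t\|\to0$. In fact, the whole sequence $(V^t,\mathcal Y^t)$ converges to some $(V^*,\mathcal Y^*)$.*

*(v′) If in addition $\liminf_t\eta_t\Delta_t=0$, then $(V^*,\mathcal Y^*)$ is a KKT point of (1).*

*Proof.* Take $t\ge1$, and let $C$ denote constants independent of the iteration. Since $\mu_t$ is nondecreasing, (3) gives

$$\sum_t\frac1{\mu_t}<\infty,\qquad \eta_n^{-1/2}\le\sum_{t\ge n}\eta_t^{-1/2}\le\frac C{\mu_n}. \tag{4}$$

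In particular, $\sum_t1/\eta_t<\infty$.

(i) We have $\|\mathcal D^t\|=\|\mathcal Y^t-\mathcal Y^{t-1}\|/\mu_{t-1}\le C/\mu_{t-1}\to0$.

(ii) The optimality condition of the $\mathcal E$-step is

$$\eta_t(\mathcal E^{t+1}-\mathcal E^t)=\Psi_{\mathbb I^c}(\mathcal Y^{t+1}). \tag{5}$$

So $\mathcal E^t$ has summable increments and is bounded. Then $\mathcal X^t=\Psi_{\mathbb I}(\mathcal M)-\mathcal E^t-\mathcal D^t$ is bounded. The $U_k^t$ are orthogonal, so they are bounded and $\|\mathcal Z^t\|=\|\mathcal X^t\|$.

(iii) Compare each block minimizer with the old value of that block, add over the blocks, and use convexity of $\|\cdot\|^2$:

$$\frac{\eta_t}2\Delta_t^2\le L_t(V^t)-L_t(V^{t+1})\le f(\mathcal Z^t)-f(\mathcal Z^{t+1})+\langle\mathcal Y^t+\mu_t\mathcal D^t,\ \mathcal D^t-\mathcal D^{t+1}\rangle .$$

The convex function $f$ and the polynomial map $\mathcal D$ are Lipschitz on bounded sets. By (ii) and the bound in (i), the right side is at most $C(\mu_t/\mu_{t-1})\Delta_t$. Since $\mu_t\le C\sqrt{\eta_t}$ by (4), we obtain

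$$\sqrt{\eta_t}\,\Delta_t\le C/\mu_{t-1}. \tag{6}$$

The right side is summable, hence square summable.

(iv) By (i), (6) and (4),

$$\|\mathcal Y^{n+1}-\mathcal Y^n\|=\mu_n\|\mathcal D^{n+1}\|\le\mu_n\sum_{t>n}\|\mathcal D^t-\mathcal D^{t+1}\|\le C\mu_n\sum_{t>n}\Delta_t\le C\sum_{t>n}\eta_t^{-1/2}\le\frac C{\mu_n}.$$

Thus $\mathcal Y^t$ has summable increments, and by (6) so does $V^t$. Both converge.

(v′) The limit is feasible by (i). Let $V^{t,j}$ be the point reached just after block $j$ is updated in sweep $t$. That update satisfies

$$-\nabla_j\ell\big(V^{t,j},\ \mathcal Y^t+\mu_t\mathcal D(V^{t,j})\big)-\eta_t(V_j^{t+1}-V_j^t)\in\mathbb N_j(V_j^{t+1}). \tag{7}$$

Since $\|V^{t,j}-V^{t+1}\|\le\Delta_t$, the first argument of $\ell$ tends to $V^*$. The second differs from $\mathcal Y^{t+1}$ by at most $C\mu_t\Delta_t\le C/\mu_{t-1}$, so it tends to $\mathcal Y^*$. Passing to the limit along a subsequence with $\eta_t\Delta_t\to0$ gives (2). $\square$

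## 4 COUNTEREXAMPLES TO PART (v)

The original part (v) is (v′) without its extra condition. When taking limits in (7), the source discards $\eta_t(V_j^{t+1}-V_j^t)$, although its part (iii) gives only $\sqrt{\eta_t}\,\Delta_t\to0$. The next two results show that no other argument can close this gap.

Take $h=4$, $s=3$, $I_1=I_2=I_4=1$, and let $\mathcal U$ be the identity. The learned matrix is then a sign $u$. In both examples only one entry is ever nonzero. Let $b,z_t,e_t,y_t$ be that entry of $\Psi_{\mathbb I}(\mathcal M),\mathcal Z^t,\mathcal E^t,\mathcal Y^t$.

Suppose $u_t=1$. The $\mathcal Z$-step is strongly convex, so it returns a given $z_{t+1}>0$ exactly when

$$1+\eta_t(z_{t+1}-z_t)=y_t+\mu_t(b-z_{t+1}-e_t). \tag{8}$$

In the $u$-step, the cost of $-1$ exceeds that of $1$ by $2z_{t+1}(y_t+\mu_t(b-e_t))+2\eta_t$. Given (8), we therefore have $u_{t+1}=1$ whenever

$$1+\eta_t(z_{t+1}-z_t)+\mu_tz_{t+1}\ge0. \tag{9}$$

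**Proposition 1.** *For every choice of parameters satisfying (3), there is a run of Algorithm 1 with bounded multipliers whose limit $V^*$ satisfies (2) for no multiplier at all.*

*Proof.* Let $I_3=2$. The first entry is observed, equals zero, and is initialized at zero, where it stays. The second is unobserved, so $b=0$.

Put $\kappa_t=\mu_t/\eta_t$, which is bounded by (4). We seek a bounded sequence $y$ with

$$y_t=-\sum_{n\ge t}\mu_nd_{n+1},\qquad\text{where}\quad d_t:=\sum_{j\ge t}\frac{(2+\kappa_j)y_{j+1}-1}{\eta_j}. \tag{10}$$

By (4), $\sum_n\mu_n\sum_{j>n}\eta_j^{-1}\le C\sum_n\mu_n^{-1}<\infty$. For large $T$, the right side of the first equation therefore defines a contraction on bounded sequences $(y_t)_{t\ge T}$ in the supremum norm. Take its fixed point. Extend it to $t=T-1,\dots,0$ by (10), which expresses $y_t$ through later terms only.

Define $z_t$ and $e_t$ by

$$\eta_t(z_{t+1}-z_t)=(1+\kappa_t)y_{t+1}-1,\qquad e_t=-z_t-d_t .$$

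The quantities $\eta_t(z_{t+1}-z_t)$ are bounded and $\sum_t1/\eta_t<\infty$. So we can choose $z_0$ large enough that $z_t\ge1$ and (9) hold for all $t$.

The definitions give $y_{t+1}=y_t+\mu_td_{t+1}$ and $\eta_t(e_{t+1}-e_t)=y_{t+1}$. These are the multiplier update and (5). Condition (8) holds because

$$y_t-\mu_t(z_{t+1}+e_t)=y_{t+1}+\mu_t(e_{t+1}-e_t)=(1+\kappa_t)y_{t+1}.$$

Hence these sequences, with $u_t=1$, form a run of Algorithm 1.

Its limit has $z^*\ge1$. In (2), the $\mathcal Z$-condition forces the second entry of the multiplier to be $1$, while the $\mathcal E$-condition forces it to be $0$. $\square$

Starting from zero does not rescue (v) either.

**Proposition 2.** *Part (v) fails for a run with $\mathcal Z^0=\mathcal E^0=\mathcal Y^0=0$, $u_0=1$, $\mu_t=2^{t+3}$ and $\eta_t=8^t$.*

*Proof.* These parameters satisfy (3), and $\kappa_t=\mu_t/\eta_t=8\cdot4^{-t}$. Let $I_3=1$ and observe the single entry, so that $e_t=0$. Define the entire function

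$$F(x)=\sum_{j\ge0}a_jx^j,\qquad a_0=1,\quad a_j=\frac{-4a_{j-1}}{(4^j-1)(2\cdot4^j-1)}.$$

Comparing coefficients gives $(1+x)F(x/4)=3F(x)-2F(4x)$. On $[0,8]$ the terms with $j\ge1$ alternate and decrease in size, so

$$1-\tfrac{4}{21}x\le F(x)\le1-\tfrac4{21}x+\tfrac{16}{9765}x^2 .$$

Thus $F(8)<0$, and $F>0$ on $[0,2]$.

Put $w_t=-F(\kappa_t)/F(8)$. Then $w_0=-1$, $w_t>0$ for $t\ge1$, and $w_t\to-1/F(8)>0$. Set

$$y_t=1+w_t,\qquad z_t=\sum_{j<t}\frac{w_{j+1}}{\eta_j},\qquad b=\lim_tz_t,\qquad d_{t+1}=\frac{w_{t+1}-w_t}{\mu_t}.$$

For $t\ge1$, the functional equation gives

$$d_t-d_{t+1}=\frac{3w_t-2w_{t-1}-w_{t+1}}{\mu_t}=\frac{w_{t+1}}{\eta_t}=z_{t+1}-z_t .$$

Since $d_t\to0$, it follows that $d_t=b-z_t$ for $t\ge1$. So the multiplier update holds, and both sides of (8) equal $y_{t+1}$. Condition (9) holds because $z_t$ increases from $0$.

This is a run with $z_0=y_0=0$ and bounded multipliers. Its limit has $z^*=b>0$ and $y^*>1$, whereas (2) requires $y^*=1$. $\square$

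## 5 PROOF OF THEOREM 2 WITH THE CORRECT DIMENSION

Let $\hat{\mathcal X}$, together with orthogonal matrices $\hat U_{s+1},\dots,\hat U_h$, minimize

$$f(\mathcal X\times_{s+1}U_{s+1}\cdots\times_hU_h)\quad\text{s.t.}\quad\|\Psi_{\mathbb I}(\mathcal X-\mathcal M)\|\le\delta .$$

We use the orthonormal coordinates given by the fixed and learned transforms together. In these coordinates the objective is $\|\cdot\|_1$, and $\Psi_{\mathbb I}$ is still an orthogonal projection. Let $\mathbb S$ be the space of tensors supported on the support of $\mathcal M$, let $p$ be the sampling rate, and put $N=I_1\cdots I_h$.

The source's bound depends on the dimensions only through $I_1I_2$. Its proof uses $\|\cdot\|_1\le\sqrt{I_1I_2}\,\|\cdot\|$, where the correct constant is $\sqrt N$. Under the same hypotheses, a condensed form of the dual certificate argument of Candès & Plan (2010) gives the following.

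**Theorem 2.** *Suppose $P_{\mathbb S}\Psi_{\mathbb I}P_{\mathbb S}\succeq C_2p\,P_{\mathbb S}$ with $C_2p>0$, and suppose $\mathcal G=\Psi_{\mathbb I}P_{\mathbb S}(P_{\mathbb S}\Psi_{\mathbb I}P_{\mathbb S})^{-1}\operatorname{sgn}\mathcal M$ has $\|P_{\mathbb S^\perp}\mathcal G\|_\infty\le C_1<1$. Then*

$$\|\hat{\mathcal X}-\mathcal M\|\le\frac1{1-C_1}\sqrt{\frac N{C_2p}}\;\delta+\delta .$$

*Proof.* Optimality gives $\|\hat{\mathcal X}\|_1\le\|\mathcal M\|_1$, so we may assume $\mathcal M\ne0$. Put $\mathcal K=\Psi_{\mathbb I^c}(\hat{\mathcal X}-\mathcal M)$. Then $\|\mathcal M+\mathcal K-\hat{\mathcal X}\|\le\delta$ and $\langle\mathcal G,\mathcal K\rangle=0$. Since $P_{\mathbb S}\mathcal G=\operatorname{sgn}\mathcal M$,

$$\|\mathcal M\|_1=\langle\mathcal G,\mathcal M+\mathcal K\rangle\le\|\mathcal M+\mathcal K\|_1-(1-C_1)\|P_{\mathbb S^\perp}\mathcal K\|_1\le\|\mathcal M\|_1+\sqrt N\delta-(1-C_1)\|P_{\mathbb S^\perp}\mathcal K\| .$$

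By hypothesis, $\Psi_{\mathbb I^c}P_{\mathbb S}$ has squared operator norm at most $1-C_2p$, and so does its adjoint. Applying the adjoint to $\mathcal K$ gives $\|P_{\mathbb S^\perp}\mathcal K\|^2\ge C_2p\|\mathcal K\|^2$. Combine these two estimates with $\|\hat{\mathcal X}-\mathcal M\|\le\|\mathcal K\|+\delta$. $\square$

**Proposition 3.** *The order $\sqrt N$ cannot be improved, even when $I_1=I_2=1$. In particular, the bound printed in the source is false.*

*Proof.* Take size $1\times1\times(k+2)\times1$ with $s=3$, so that the learned sign plays no role. Leave only the last entry unobserved. Choose the fixed transform along mode 3 to have last column parallel to

$$v=(-2,\tfrac2k,\dots,\tfrac2k,1).$$

In transformed coordinates, $\Psi_{\mathbb I}$ projects onto $v^\perp$. In these coordinates let $\mathcal M=(2,\frac1k,\dots,\frac1k,0)$, and set $\delta=3/\sqrt k$.

The least eigenvalue of $P_{\mathbb S}\Psi_{\mathbb I}P_{\mathbb S}$ on $\mathbb S$ is $1/\|v\|^2\ge1/9$, so $C_2=1/9$ is admissible. The conditions $\mathcal G\perp v$ and $P_{\mathbb S}\mathcal G=\operatorname{sgn}\mathcal M$ force $\mathcal G=(1,\dots,1,0)$, so $C_1=0$ is admissible.

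The point $(0,\dots,0,1)$ lies at distance $\delta$ from $\mathcal M+v$ and is therefore feasible. Hence $\|\hat{\mathcal X}\|_1\le1$, and the first coordinate gives

$$\|\hat{\mathcal X}-\mathcal M\|\ge1=\tfrac13\sqrt{N-2}\;\delta .$$

Since $p\ge2/3$, the source's bound here is $(\sqrt{1+9/p}+1)\delta<15/\sqrt k$. It fails for $k\ge225$. $\square$

## 6 CONVERGENCE FOR TC-SL

The proof of Theorem 1 uses only that $f$ is finite and convex. It therefore also covers the slice-wise nuclear norm model TC-SL of Zheng et al. (2024). On $1\times1$ slices that norm is the $\ell_1$ norm, so Propositions 1 and 2 disprove the unconditional part (v) for TC-SL as well.

## REFERENCES

Anonymous. Supplementary material of *High-order tensor recovery with a tensor $U_1$ norm*. Manuscript under double-blind review, n.d.

Emmanuel J. Candès and Yaniv Plan. Matrix completion with noise. *Proceedings of the IEEE*, 98(6):925–936, 2010.

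Stanley H. Chan, Xiran Wang, and Omar A. Elgendy. Plug-and-play ADMM for image restoration: Fixed-point convergence and applications. *IEEE Transactions on Computational Imaging*, 3(1):84–98, 2017.

Shuhang Gu, Qi Xie, Deyu Meng, Wangmeng Zuo, Xiangchu Feng, and Lei Zhang. Weighted nuclear norm minimization and its applications to low level vision. *International Journal of Computer Vision*, 121(2):183–208, 2017.

Zhouchen Lin, Minming Chen, and Yi Ma. The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. *arXiv:1009.5055*, 2010. Theorem numbering follows the latest version.

Binghao Wang, Feng Zhang, Wendong Wang, and Jianjun Wang. Robust low-rank tensor completion via factorized weighted tensor Schatten-$p$ norm minimization. *arXiv:2609.14307*, 2026.

Jingjing Zheng, Wanglong Lu, Wenzhe Wang, Yankai Cao, Xiaoqin Zhang, and Xianta Jiang. Handling the non-smooth challenge in tensor SVD: A multi-objective tensor recovery framework. In *European Conference on Computer Vision*, 2024. arXiv:2311.13958.
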